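# Optimal Cell Shapes for Pairwise Equitable Partitioning Policies in Convex Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $m$ agents can share a workload by adjusting the weights of a power diagram, but the resulting cells may be arbitrarily thin. We determine how much of this distortion is unavoidable. For every convex polygon we construct generators, independent of the workload, whose cells have aspect ratio at most $\frac2\pi\log_2 m+O(1)$ and total diameter $O(\sqrt m)$ for *all* weights. The implied constants depend only on the polygon. A spatially-distributed law therefore reaches an equitable partition while obeying both bounds at all times. The aspect ratio is optimal, up to the additive constant, among pairwise policies: continuous policies in which each straight boundary is set by the two agents it separates, and each agent can expand or withdraw. By contrast, some densities force every equitable Voronoi diagram to have a cell of aspect ratio at least $m/60$. For convex polytopes in $\mathbb R^d$ our upper bound is $O(\log^{d-1}m)$. As an application, a convex polytope can be divided without envy among $m$ agents into convex pieces of polylogarithmic aspect ratio. The previous guarantee was of order $m^{1/d}$.

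## I. Introduction

When a robotic network divides a workspace into service regions, two requirements compete. The regions should carry equal workloads, and they should be compact enough to be served with little travel. The workload distribution is often unknown at deployment, so both requirements have to be met through local adjustments.

Pavone, Arsie, Frazzoli and Bullo [1] met the first requirement. For any distinct generators, suitable weights make the power diagram equitable (see also [2]), and their distributed gradient law finds these weights. Related laws were developed by Cortés [3]. For the second requirement, [1] steers the generators toward a centroidal Voronoi configuration. The cells look round in simulations, but no bound on their shape is proved. This leaves a basic question: *what shape can a weight-adjusting policy guarantee?*

The closest shape guarantees come from centralized constructions. De Berg, Onak and Sidiropoulos [4] partition a square according to a tree of prescribed areas. By keeping the cutting directions apart, they obtain aspect ratio $O(h+\log m)$ for a tree with $m$ nodes and height $h$. They also prove a lower bound $\Omega(h)$, which relies on every subtree occupying a convex region. De Berg, Speckmann and van der Weele [5] improve the upper bound to $O(h)$. In particular, a constant is achievable when the density is uniform, the areas are known and no hierarchy is imposed.

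For agents with different measures, Segal-Halevi, Nitzan, Hassidim and Aumann [6], [7] study the conflict between shape and fairness. Their envy-free division with the full proportional guarantee [7, Theorem 1.4(c)] has aspect ratio of order $m^{1/d}$. This order is optimal over all fat lands, which need not be convex. Soberón and Yu [8] obtain envy-free convex partitions under additional measure constraints, without control of shape.

We prove the following results.

1. **A guarantee for all weights.** In a convex polygon, one placement of the generators keeps every cell's aspect ratio below $\frac2\pi\log_2m+O(1)$, whatever the weights. The mean cell diameter has the optimal order $m^{-1/2}$ (Theorem V.1). A distributed law equalizes workloads under these bounds, even if the workloads are agent-dependent and non-additive (Theorem V.5).
2. **A matching lower bound.** Every pairwise policy in the plane, as defined in Section III, has an equitable state with a cell of aspect ratio above $\frac2\pi(\log_2m-1)$ for some smooth positive density (Theorem VI.1). No hierarchy, monotonicity or power-diagram structure is assumed. Relocating separated generators as a uniformly continuous function of the density does not help (Corollary VI.2).
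3. **Voronoi diagrams are exponentially worse.** For some densities every equitable Voronoi diagram has a cell of aspect ratio at least $m/60$, even if the density is known in advance (Theorem IV.1).
4. **Envy-free division.** A convex polytope in $\mathbb R^d$ can be divided completely and without envy into convex pieces of aspect ratio $O(\log^{d-1}m)$, with a constant depending on the polytope (Theorem VII.1).

The first two results come from a connection with Blumenthal's problem on the largest angle determined by $m$ points, studied by Szekeres [9] and by Erdős and Szekeres [10]. We use their doubling construction and counting argument. A doubling construction in higher dimensions appears in [11]. We also use the principle from [4] that separated directions yield fat polygons, and the alternating cuts of the $k$-d tree [12].

Sections II and III collect tools and state the problem. Section IV treats Voronoi diagrams. Sections V and VI contain the upper and lower bounds, and Section VII the application. The proofs specific to $d\ge3$ are in the Appendix.

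## II. Background

### A. Notation and Aspect Ratio

Write $I_m=\{1,\dots,m\}$. Let $B(c,r)$ be the closed ball with center $c$ and radius $r$, and let $|V|$ be the volume of $V$. The empty set has diameter zero. A *body* is a compact convex set with nonempty interior. Its *aspect ratio* is
$$\kappa(V)=\min\{R/r:\ B(c,r)\subset V\subset B(c,R)\text{ for some }c\}.$$

A planar body with perimeter $p$ and inradius $r$ satisfies $rp/2\le|V|\le rp$ and $p\ge2\operatorname{diam}V$. Consequently,
$$|V|\ge\frac{(\operatorname{diam}V)^2}{2\kappa(V)},\qquad \frac1{\kappa(V)}\le\frac{4\pi|V|}{p^2}\le\frac{2\pi}{\kappa(V)}. \tag{1}$$
Thus $1/\kappa$ is equivalent to the isoperimetric ratio used in [1].

The next lemma certifies that a cell is thin.

**Lemma II.1.** *Let $\varphi,\varphi'$ be affine functions with unit gradients $n,n'$, both nonpositive on a body $V$. Then*
$$\frac1{\kappa(V)}\le\frac{\|n+n'\|}{2}+\frac{\min_V|\varphi+\varphi'|}{\operatorname{diam}V}.$$

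*Proof.* Let $B(c,r)\subset V\subset B(c,R)$ and $x\in V$. Then
$$2r\le-(\varphi+\varphi')(c)\le|(\varphi+\varphi')(x)|+\|n+n'\|R.$$
Divide by $2R$ and use $2R\ge\operatorname{diam}V$. ∎

### B. Power Diagrams

Let $A\subset\mathbb R^d$ be a body. Distinct generators $g_1,\dots,g_m$ and weights $w\in\mathbb R^m$ define the cells
$$V_i(w)=\{x\in A:\ \|x-g_i\|^2-w_i\le\|x-g_j\|^2-w_j\ \text{ for all }j\}.$$
The constraint that $j$ imposes on $V_i$ has outer normal $g_j-g_i$, regardless of $w$. Adding two defining inequalities gives
$$(g_j-g_i)\cdot(y-x)\ge0\qquad(x\in V_i,\ y\in V_j). \tag{2}$$
Cell volumes depend continuously on the weights and generators. So does any cell that is a body, in the Hausdorff metric.

**Lemma II.2.** *Let $I$ be the set of indices maximizing $w_i'-w_i$. Then $V_i(w)\subset V_i(w')$ for $i\in I$. If all cells $V_j(w)$ are bodies and $I\ne I_m$, at least one of these inclusions is strict.*

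*Proof.* After adding a constant, $w'-w$ vanishes on $I$ and is negative elsewhere. The inclusions follow.

For the second claim, connectedness of $A$ gives a point $x\in V_i(w)\cap V_j(w)$ with $i\in I$ and $j\notin I$. Under $w'$, every agent outside $I$ has strictly larger power distance at $x$ than $i$ has. The cells indexed by $I$ therefore cover a neighborhood of $x$ in $A$. This neighborhood meets $V_j(w)$ in positive volume, so the total volume of those cells has increased. ∎

In particular, for a positive density the equitable power diagram with given generators, which exists by [1], [2], has unique weights up to an additive constant.

### C. A Counting Lemma for Directions

The following is the counting argument of [9], [10]. It does not require the directions to come from a point set.

**Lemma II.3.** *Let $k\ge1$ and $m>2^k$. Let $n_{ij}=-n_{ji}$, for distinct $i,j\in I_m$, be unit vectors in $\mathbb R^2$. Then some distinct $i,j,l$ satisfy $\|n_{ij}+n_{il}\|<2\sin\frac{\pi}{2k}$.*

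*Proof.* Split the directions with angle in $[0,\pi)$ into half-open arcs $J_1,\dots,J_k$ of length $\pi/k$. It suffices to find an index $i$ having vectors $n_{ij}$ in both $J_t$ and $-J_t$, for some $t$.

Suppose there is none. Give $i$ the binary word whose $t$-th digit is $1$ exactly when some $n_{ij}$ lies in $J_t$. Any pair of indices can be ordered so that $n_{ij}\in J_t$ for some $t$. Then the $t$-th digit of $i$ is $1$. The $t$-th digit of $j$ is $0$, because $n_{ji}\in-J_t$. The $m$ words are thus distinct, contradicting $m>2^k$. ∎

## III. Problem Formulation

A *density* is a probability density $\lambda$ on $A$. A partition is *equitable* if each of its $m$ cells has mass $1/m$. We consider policies in which each boundary is decided by the two agents it separates.

**Definition III.1 (Pairwise policy).** Each agent has a state $w_i\in\mathbb R$. For $i\ne j$ there is an affine function $\varphi_{ij}=-\varphi_{ji}$ with unit gradient $n_{ij}$. Its coefficients depend only on $(w_i,w_j)$, and do so continuously. The cells are
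$$V_i(w)=\{x\in A:\ \varphi_{ij}(x)\le0\text{ for all }j\ne i\}.$$
We require:

- **(P1)** The cells cover $A$ for every $w$.
- **(P2)** For fixed $w_j$, we have $\varphi_{ij}<0$ on $A$ when $w_i$ is large enough, and $\varphi_{ij}>0$ on $A$ when $-w_i$ is large enough.

Power diagrams with fixed generators are pairwise policies. The definition also lets boundaries rotate, and it does not require a cell to grow with its agent's state.

Let $\kappa^*(A,m)$ be the infimum, over pairwise policies, of the supremum of $\kappa(V_i(w))$ over all $i$ and all states $w$ that are equitable for some smooth positive density. Theorems V.1 and VI.1 together show that, for every convex polygon $A$,
$$\boxed{\ \kappa^*(A,m)=\frac2\pi\log_2m+O_A(1).\ }$$

Our algorithm also handles workloads that are not integrals.

**Definition III.2 (Workload).** A *workload* is a nonnegative function $F$ on compact convex subsets of $A$ that is Hausdorff continuous on nonempty sets and vanishes on points and on $\emptyset$. It is *increasing* if $F(V)\le F(V')$ whenever $V\subset V'$, with strict inequality when $V'$ is a body and $V\ne V'$.

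For example, the integral of a positive density is an increasing workload. It remains one if we add a nonnegative multiple of the diameter to account for travel.

## IV. Voronoi Policies

One might try to obtain round cells by making all weights equal, as [1] does approximately. In the worst case, exact equality of the weights gives no better order than slicing a uniform square into $m$ strips.

**Theorem IV.1.** *For every planar body $A$ and $m\ge2$, there is a smooth positive density for which every equitable Voronoi diagram has a cell of aspect ratio at least $m/60$. The generators may lie anywhere in the plane.*

*Proof.* Translate and scale so that $B(0,2)\subset A$. Put $D=\operatorname{diam}A$, $\varepsilon=1/m$ and $\eta=\varepsilon^2/(16D)$. Consider the discs of radius $\eta$ centered at $p_0=(0,0)$ and $p_\pm=(\pm\varepsilon,0)$. Choose a density with mass at least $1/4$ in each disc and less than $1/m$ outside them.

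In an equitable diagram, every cell meets a disc, and every disc meets at least $m/4$ cells. Let $\kappa$ be the largest aspect ratio of a cell.

*Case 1: some center $p$ is at distance at least $3\eta$ from all generators.* Suppose a cell contains $x\in B(p,\eta)$. It also contains a segment of length $2\eta$ from $x$ toward its generator. Shrink the cell about $x$ until its diameter is $2\eta$. The resulting subset lies in $B(p,3\eta)$ and has area at least $2\eta^2/\kappa$, by (1). Hence $(m/4)(2\eta^2/\kappa)\le9\pi\eta^2$, and $\kappa\ge m/(18\pi)>m/60$.

*Case 2: every center has a generator within distance $3\eta$.* Since every cell meets a disc, every generator lies within $5\eta$ of a center. We have $\sqrt{1+\varepsilon^2}-5\eta>1+3\eta$. Thus $(0,1)$ belongs to a cell $V$ whose generator is within $5\eta$ of $p_0$, and $\operatorname{diam}V\ge1/2$.

Every $z\in V$ satisfies $\|z-p_0\|\le\|z-p_\pm\|+8\eta$. Therefore
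$$\pm2\varepsilon z_1-\varepsilon^2=\|z-p_0\|^2-\|z-p_\pm\|^2\le16D\eta=\varepsilon^2.$$
So $V$ lies in the strip $|z_1|\le\varepsilon$, and $\kappa(V)\ge m/4$. ∎

## V. A Spatially-Distributed Law with Guaranteed Shapes

### A. Generators That Are Good for All Weights

**Theorem V.1.** *Let $A\subset\mathbb R^d$, $d\ge2$, be a convex polytope with nonempty interior. There is a constant $C_A$ such that for every $m\ge2$ there are distinct generators $g_1,\dots,g_m\in A$ with the following properties for every $w\in\mathbb R^m$.*

*(i) Each cell is empty, a single point, or a body with*
$$\kappa(V_i(w))\le\begin{cases}\dfrac2\pi\log_2m+C_A,&d=2,\\[2mm] C_A(\log_2m)^{d-1},&d\ge3.\end{cases}$$

*(ii) The diameters satisfy $\sum_{i=1}^m\operatorname{diam}V_i(w)\le C_A\,m^{1-1/d}$.*

The construction is as follows. Let $q=\lceil(\log_2m)/d\rceil$. We will choose $\rho\in(0,1/4]$ and unit vectors $u_1,\dots,u_{dq}$. The index of $u_\ell$ is called its *level*. The vectors are grouped into $q$ consecutive *frames*
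$$u_{t,\alpha}=u_{d(t-1)+\alpha},\qquad 1\le t\le q,\quad1\le\alpha\le d.$$
Fix a ball $B(o,r_0)\subset A$. Label the agents with distinct words $\sigma\in\{0,1\}^{dq}$, and set
$$g_\sigma=o+r_0\sum_{\ell=1}^{dq}\sigma_\ell\,\rho^\ell u_\ell. \tag{3}$$
If $\sigma$ and $\sigma'$ first differ at level $\ell$, then
$$g_{\sigma'}-g_\sigma=r_0\rho^\ell\big((1-2\sigma_\ell)u_\ell+e\big),\qquad\|e\|\le2\rho. \tag{4}$$
The generators are therefore distinct. The essential feature of (4) is that the sign depends only on $\sigma$ and $\ell$. A cell may have many constraints of level $\ell$, but they all face the same way.

### B. Shape of the Cells

*Proof of Theorem V.1(i).* Let $d=2$; the bound for $d\ge3$ is proved in the Appendix. Let $A$ have $s$ sides, and put
$$\delta=\frac{\pi}{2(q+2s)},\qquad\rho=\frac{\delta^2}{2\pi}.$$
Consider the $q+2s$ multiples of $\delta$ modulo $\pi/2$. The angle of each side normal is at distance less than $\delta$ from at most two of them. Discard those multiples, and choose $\theta_1<\dots<\theta_q$ in $[0,\pi/2)$ among the rest.

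Let $u_{t,1}$ and $u_{t,2}$ have angles $\theta_t$ and $\theta_t+\pi/2$. The lines spanned by the $u_\ell$ make angles of at least $\delta$ with each other and with the side normals. The error in (4) changes a direction by at most $\arcsin(2\rho)\le\delta^2/2$.

Let the cell $V$ be a body, and let $B(c,r)$ be a largest disc in it. Call a defining half-plane *tight* if its boundary touches this disc; the half-planes defining $A$ are included. By maximality of $r$, the origin lies in the convex hull of the tight outer normals.

If two disjoint sides of $A$ are tight, then $2r$ is at least their distance. In that case $\kappa(V)$ is bounded in terms of $A$.

Otherwise, let $\gamma$ be the minimum of $\delta-\delta^2$ and the interior angles of $A$. Any two tight normals make an angle of at most $\pi-\gamma$:

- Two tight sides of $A$ are adjacent, so their interior angle gives the bound.
- Two constraints of the same level make an angle of at most $\delta^2$.
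- Every other pair makes an angle of at most $\pi-\delta+\delta^2$.

List the tight normals in circular order. Every gap is at most $\pi$, because the origin is in their convex hull. Hence every gap is at most $\pi-\gamma$. The tight half-planes thus form a polygon that contains $V$ and has all its vertices within $r/\sin(\gamma/2)$ of $c$. Finally,
$$\frac1{\sin((\delta-\delta^2)/2)}=\frac2\delta+O(1)=\frac2\pi\log_2m+O(s).$$

It remains, in any dimension, to consider a nonempty cell with empty interior. Raising its weight by $\tau>0$ produces a body containing it. The volume of this body tends to zero with $\tau$, while its aspect ratio stays bounded. Its diameter therefore tends to zero, and the original cell is a point. ∎

### C. Size of the Cells

**Lemma V.2.** *Suppose $\|x\|\le K\sum_\alpha|u_{t,\alpha}\cdot x|$ for all $x$ and $t$. Put $\nu_t=\sum_\alpha\|u_{t+1,\alpha}-u_{t,\alpha}\|$ and $\nu=\sum_{t<q}\nu_t$. Then the generators (3) satisfy, for all $w$,*
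$$\sum_i\operatorname{diam}V_i(w)\le dK\,2^{(d-1)q}\,e^{K(2dq\rho+\nu)}\operatorname{diam}A.$$

*Proof.* For a prefix $\sigma$, let $R_\sigma$ be the union of the cells whose labels begin with $\sigma$. Let $b_u(R)$ be the width of a set $R$ in direction $u$, with $b_u(\emptyset)=0$.

Suppose $\sigma$ has length $\ell-1$, and let $x\in R_{\sigma0}$ and $y\in R_{\sigma1}$. By (2) and (4), $u_\ell\cdot(x-y)\le2\rho\|x-y\|$. Hence
$$b_{u_\ell}(R_{\sigma0})+b_{u_\ell}(R_{\sigma1})\le b_{u_\ell}(R_\sigma)+2\rho\operatorname{diam}R_\sigma. \tag{5}$$
In any other direction, passing to the two children at most doubles the total width.

Define $W_t(R)=\sum_\alpha b_{u_{t,\alpha}}(R)$, so that $\operatorname{diam}R\le KW_t(R)$. Let $\sigma$ have length $d(t-1)$. Over the next $d$ levels, each direction of frame $t$ is subject to (5) once and to doubling $d-1$ times. Therefore
$$\sum_{\omega\in\{0,1\}^d}W_t(R_{\sigma\omega})\le2^{d-1}(1+2d\rho K)\,W_t(R_\sigma).$$
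Changing frames costs a factor $1+K\nu_t$, because $W_{t+1}(R)\le W_t(R)+\nu_t\operatorname{diam}R$. Iterate these estimates, starting from $W_1(A)\le d\operatorname{diam}A$. ∎

*Proof of Theorem V.1(ii).* We have $2^{(d-1)q}\le2^{d-1}m^{1-1/d}$. In the plane we may take $K=1$. Also $\nu\le\pi$, because the $\theta_t$ increase, and $q\rho$ is bounded. For $d\ge3$ the Appendix bounds the same three quantities in terms of $A$. Apply Lemma V.2. ∎

**Remark V.3.** The order in (ii) is optimal, since a set of volume $|A|/m$ has diameter $\Omega(m^{-1/d})$. Each agent computes its generator from $A$, $m$ and its own label. If some agents fail, the remaining generators satisfy the same bounds without moving. The generators are virtual in the sense of [1, Section VIII] and need not lie in their cells.

### D. The Distributed Algorithm

Theorem V.1 applies along any trajectory of the weights. In particular, it gives a shape guarantee for the unmodified gradient law of [1], including during transients and changes of the density. It also makes non-additive workloads tractable, because a disappearing cell must shrink to a point.

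**Lemma V.4.** *For the generators of Theorem V.1 and any workload $F$, the function $w\mapsto F(V_i(w))$ is continuous.*

*Proof.* This is clear where the cell is a body. At any other $w$, nearby cells have small volume. By Theorem V.1(i), they also have small diameter. The claim follows because $F$ is uniformly continuous on nonempty compact convex subsets of $A$ and vanishes on points. ∎

Give agent $i$ its own workload $F_i$, and consider the law
$$\dot w_i=-F_i(V_i(w)),\qquad w_i(0)=0. \tag{6}$$
Each agent needs only its own cell, so the law is spatially distributed over the power-Delaunay graph. A common drift of the weights does not affect the partition.

**Theorem V.5.** *Use the generators of Theorem V.1, and let $F_1,\dots,F_m$ be increasing workloads. Then (6) has a unique solution for $t\ge0$. Along it, the smallest workload never decreases, the largest never increases, and all cells are bodies satisfying the bounds of Theorem V.1. The cells converge to the unique power diagram with these generators in which all workloads are equal.*

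*Proof.* We use the comparison method for translation-invariant monotone systems; see [13]. The vector field is bounded and continuous, so solutions exist for all time.

Let $w,w'$ be two solutions of the differential equation. At an index maximizing $w_i'-w_i$, Lemma II.2 gives $\dot w_i'-\dot w_i\le0$. Hence $\max_i(w_i'-w_i)$ is nonincreasing, and likewise $\min_i(w_i'-w_i)$ is nondecreasing. This proves uniqueness of the solution.

Apply this to $w'(t)=w(t+h)$, divide by $h$, and let $h\downarrow0$. We obtain the stated monotonicity of the extreme workloads. The initial cells are Voronoi cells of distinct points of $A$, so they are bodies. All workloads therefore stay bounded away from zero, and all cells remain bodies. In particular, $|w_i-w_j|\le(\operatorname{diam}A)^2$.

By the Arzelà–Ascoli theorem, there are times $t_n\to\infty$ such that $w(t_n+\cdot)-w_1(t_n)\mathbf 1$ converges locally uniformly to a solution $v$ on $\mathbb R$. Its cells are bodies.

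Fix $h>0$ and put $y(t)=v(t+h)-v(t)$. The function $\max_iy_i(t)$ is constant, because its counterpart for $w$ is bounded and monotone. Suppose the entries of $y(0)$ are not all equal. Lemma II.2 then gives a maximizing index with $\dot y_i(0)<0$. So $y_i(t)$ exceeds the constant maximum for small $t<0$, a contradiction.

Thus $y(0)$ has equal entries for every $h$, and the workloads at $v(0)$ have a common value $c$. Compare $w$ with the solution $v(0)-ct\mathbf 1$. The difference between the largest and smallest entries of $w(t)-v(0)$ is nonincreasing and tends to zero along $t_n$. This proves convergence.

Finally, all cells of a diagram with equal workloads are bodies. If there were two such diagrams, Lemma II.2 would make each common value strictly larger than the other. ∎

## VI. Optimality of the Guarantee

Throughout this section, $m\ge3$ and $k=\lceil\log_2m\rceil-1$. Then $m>2^k$, and
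$$\frac1{\sin\frac{\pi}{2k}}\ge\frac2\pi(\log_2m-1).$$

### A. Pairwise Policies

**Theorem VI.1.** *For every pairwise policy on a planar body $A$, there are a smooth positive density and a state, equitable for that density, in which some cell has aspect ratio greater than $1/\sin\frac\pi{2k}$.*

*Proof.* Say that $a$ *beats* $b$ at $x$ if $\varphi_{ab}(x)<0$. Once some agents have been given states, (P2) lets us *withdraw* the others. This means giving them states in which each of the former agents beats them throughout $A$.

*Step 1: all boundaries can be made to pass through one point.* Fix $w_1=0$. Choose an interior point $x_0$ of $A$ that lies on none of the countably many lines $\varphi_{a1}=0$ with $a\ne1$ and $w_a$ rational.

Call a state of agent $a\ne1$ *high* if $a$ beats $1$ at $x_0$, and *low* if $1$ beats $a$ there. Both kinds exist by (P2), and every rational state is of one kind. The closures of the two sets cover the connected set $\mathbb R$, so they have a common point $\tau_a$. Put $\tau_1=0$, and regard this state as both high and low.

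We claim that a high agent $a$ beats any other low agent $b$ at $x_0$. If either is agent $1$, this is the definition. Otherwise, withdraw everyone except $1,a,b$. Near $x_0$, agent $1$ is beaten by $a$, and $b$ is beaten by $1$. By (P1), a neighborhood of $x_0$ lies in $V_a$. The nonconstant affine function $\varphi_{ab}$ is nonpositive on this neighborhood, so it is negative at $x_0$.

Approach $(\tau_a,\tau_b)$ once with $a$ high and $b$ low, and once with the roles reversed. It follows that, at the state $\tau$,
$$\varphi_{ab}(x_0)=0\qquad\text{for all }a\ne b.$$

*Step 2: three agents produce a thin cell.* Let $\bar n_{ab}$ be the normals at $\tau$. Lemma II.3 gives distinct $i,j,l$ with $\|\bar n_{ij}+\bar n_{il}\|<2\sin\frac\pi{2k}$. Give $i$ a high state close to $\tau_i$, give $j$ and $l$ low states close to $\tau_j$ and $\tau_l$, and withdraw everyone else.

Now $V_i$ is the intersection of $A$ with two half-planes, both containing $x_0$ in their interiors. These half-planes contain a common ray from $x_0$. Hence $V_i$ is a body of diameter at least $\operatorname{dist}(x_0,\partial A)$. Moreover, $\varphi_{ij}(x_0)$ and $\varphi_{il}(x_0)$ tend to zero as the three states approach $\tau_i,\tau_j,\tau_l$. For states close enough,
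$$\frac{\|n_{ij}+n_{il}\|}2+\frac{\min_{V_i}|\varphi_{ij}+\varphi_{il}|}{\operatorname{diam}V_i}<\sin\frac\pi{2k}. \tag{7}$$

We may also assume that $V_j$ and $V_l$ are bodies. Indeed, $\bar n_{ij}\ne\bar n_{il}$. Fix a small $\epsilon>0$. For states close enough to $\tau$, agent $j$ beats $i$, and $i$ beats $l$, near the point $x_0+\epsilon(\bar n_{ij}-\bar n_{il})$. By (P1), a neighborhood of that point lies in $V_j$. The argument for $V_l$ is symmetric.

*Step 3: the other agents return.* Let $a$ be a withdrawn agent. The area of $V_a$ is a continuous function of $w_a$ and equals $|A|$ for large $w_a$. We can therefore make it positive and as small as we wish.

Before this change, the other cells covered $A$. They thus agreed, up to null sets, with the cells obtained by ignoring $a$, which have disjoint interiors. So the cells that were bodies can only shrink, and their total loss of area is $|V_a|$.

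A convex subset of a fixed body that has nearly full area is close to that body in the Hausdorff metric. A small enough $|V_a|$ therefore preserves (7) and keeps the existing bodies nondegenerate. Restore the withdrawn agents one at a time in this way.

*Step 4: the state is equitable.* All cells are now bodies. Let $\lambda$ be a small positive constant plus one smooth bump inside each cell, scaled to give that cell mass $1/m$. The conclusion follows from (7) and Lemma II.1. ∎

For fixed generators the equitable diagram is unique. The thin cell then appears no matter which convergent law is used to adjust the weights.

### B. Relocating the Generators

The bound persists when generators are placed with full knowledge of the density, provided that the placement is stable and keeps them apart.

**Corollary VI.2.** *Let $G$ assign $m$ generators in a planar body $A$ to each smooth positive density. Suppose that $G$ is uniformly continuous for the $1$-Wasserstein distance, and that the distances between generators have a positive lower bound independent of the density. Then, for some $\lambda$, the equitable power diagram with generators $G(\lambda)$ has a cell of aspect ratio greater than $1/\sin\frac\pi{2k}$.*

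*Proof.* Put the origin in the interior of $A$. As $\lambda$ tends to the point mass at the origin, $G(\lambda)$ tends to a tuple $G_0$ of distinct points. Apply the proof of Theorem VI.1 to the fixed generators $G_0$. This gives a density $\lambda_0$ whose equitable diagram satisfies (7).

For $s>1$, choose smooth positive densities $\mu_s$ on $sA$ that converge in $L^1$ to $\lambda_0\mathbf 1_A$ as $s\to\infty$. The densities $\lambda_s(x)=s^2\mu_s(sx)$ on $A$ converge to the point mass, so $G(\lambda_s)\to G_0$.

Dilate the equitable diagram for $\lambda_s$ by the factor $s$. The result is a power diagram of $sA$ with the same generators and different weights, and it is equitable for $\mu_s$. For large $s$ every cell meets $A$, so these weights are bounded modulo constants. Each subsequential limit is equitable for $G_0$ and $\lambda_0$. By uniqueness, the weights converge modulo constants, and the traces of the cells on $A$ converge as well.

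Thus (7) holds for the trace of cell $i$ when $s$ is large. Replacing the trace by the whole cell cannot increase the left side of (7). Apply Lemma II.1 and undo the dilation. ∎

### C. Other Workspaces

**Theorem VI.3.** *Let $A=[0,1]^d$ with $d\ge3$. For any $m$ distinct generators, some smooth positive density has an equitable power diagram with a cell of aspect ratio greater than $1/\sin\frac\pi{2k}$.*

The proof is in the Appendix.

**Remark VI.4.** Theorem V.1(i) cannot hold for all convex workspaces. In a disc, two agents can produce an arbitrarily small cap, and the aspect ratio of such a cap is unbounded. For a general workspace one can apply the theorem to an enclosing cube. The cells are then traces of well-shaped polytopes, and the diameter bound (ii) still holds.

## VII. Application and Conclusion

### A. Envy-Free Division

Agents with different capabilities or interests may evaluate the same region differently. It is then natural to ask that no agent prefer another's region.

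**Theorem VII.1.** *Let $A$ and the generators be as in Theorem V.1, and let $F_1,\dots,F_m$ be workloads, not necessarily increasing. For either sign $\varsigma\in\{1,-1\}$, there are weights $w$ and a permutation $\psi$ of $I_m$ such that*
$$\varsigma F_a(V_{\psi(a)}(w))\ge\varsigma F_a(V_j(w))\qquad\text{for all }a,j.$$
*In particular, for any $m$ absolutely continuous probability measures on $A$, there is an envy-free partition of all of $A$ into convex bodies satisfying the bounds of Theorem V.1. Each agent receives value at least $1/m$.*

The sign $1$ describes land that agents want. The sign $-1$ describes work that they prefer to avoid.

*Proof.* We follow the doubly stochastic matrix argument associated with Gale [14]. For $t$ in the standard simplex of $\mathbb R^m$, set $w=Mt$, where $M>m(\operatorname{diam}A)^2$. Some $t_j$ is at least $1/m$, so $t_i=0$ implies $V_i=\emptyset$.

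For $\beta>0$, define
$$p_{ai}(t)=\frac{\exp(\varsigma\beta F_a(V_i))}{\sum_j\exp(\varsigma\beta F_a(V_j))},\qquad e_i(t)=\varsigma\Big(1-\sum_ap_{ai}(t)\Big).$$
These functions are continuous by Lemma V.4, and $\sum_ie_i=0$. If $t_i=0$, then $V_i$ minimizes every $F_a$, so $e_i\ge0$.

Put $S=\sum_ie_i^+$. By Brouwer's theorem, the map $t\mapsto(t+e^+)/(1+S)$ has a fixed point. There $e_i^+=St_i$ for all $i$. If $S>0$, then $e_i>0$ when $t_i>0$ and $e_i\ge0$ otherwise, contradicting $\sum_ie_i=0$. Hence $e=0$, and $(p_{ai})$ is doubly stochastic.

By Birkhoff's theorem, some permutation $\psi$ satisfies $p_{a\psi(a)}\ge1/m!$ for all $a$. Therefore
$$\varsigma F_a(V_j)-\varsigma F_a(V_{\psi(a)})\le\frac{\ln m!}{\beta}.$$
Let $\beta\to\infty$ along a subsequence on which $\psi$ is constant and $t$ converges. This proves the first assertion.

For probability measures and $\varsigma=1$, each agent's best cell has value at least $1/m$. It is therefore a body, and Theorem V.1 applies. ∎

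For a square, this lowers the aspect ratio in [7, Theorem 1.4(c)] from order $\sqrt m$ to order $\log m$. The pieces are also convex, and their total perimeter is $O(\sqrt m)$.

### B. Conclusion

In a convex polygon, the best aspect ratio that a pairwise policy can guarantee is $\frac2\pi\log_2m+O(1)$. A power diagram with fixed generators attains it at every state and has optimal mean cell diameter up to a constant factor.

Three questions remain open here. For fixed generators in a cube of dimension $d\ge3$, the optimal order lies between $\log m$ and $\log^{d-1}m$. Our lower bounds concern policies, so they do not exclude envy-free partitions of constant aspect ratio. Finally, the generators (3) cluster at many scales, and we have not bounded the convergence time of (6) or of its discretizations.

## Appendix

*Proof of Theorem V.1 for $d\ge3$.* All constants below depend only on $A$.

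*Choice of directions.* Choose a generic basis $b_1,\dots,b_d$, so that any $p$ linearly independent facet normals of $A$, together with $b_1,\dots,b_{d-p}$, form a basis. Consider the moment curve
$$z(\tau)=\sum_{j=1}^d\tau^{j-1}b_j.$$
For distinct nodes in $[0,\tau_0]$, its divided differences satisfy $z[\tau_1,\dots,\tau_j]=b_j+O(\tau_0)$. Fix $\tau_0$ small enough that the bases above have uniformly bounded inverses when each $b_j$ is replaced by such a divided difference. Set
$$\tau_{t,\alpha}=\tau_0\Big(\frac{\alpha-1}d+\frac t{2dq}\Big),\qquad u_{t,\alpha}=\frac{z(\tau_{t,\alpha})}{\|z(\tau_{t,\alpha})\|}.$$

Distinct nodes are at least $\tau_0/(2dq)$ apart. A divided difference on at most $d$ nodes is therefore a combination of the corresponding $u_\ell$ with coefficients $O(q^{d-1})$. Hence there is a number $\Lambda=Cq^{d-1}\ge q$ with the following property:

$(*)$ Any matrix formed from $p$ independent unit facet normals and $d-p$ vectors $\pm u_\ell$ of distinct levels, $0\le p\le d$, has an inverse of norm at most $\Lambda$.

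Take $\rho=1/(4d\Lambda)$. If each $\pm u_\ell$ is perturbed by at most $2\rho$, then $(*)$ still holds with $2\Lambda$ in place of $\Lambda$.

The nodes within one frame are at least $\tau_0/d$ apart, so the constant $K$ in Lemma V.2 is bounded. Consecutive frames differ by $O(1/q)$, so $\nu$ is bounded. Also $q\rho\le1$. These are the bounds needed for part (ii).

*Aspect ratio.* By compactness, there is $r_A>0$ such that the facets touched by any ball in $A$ of radius less than $r_A$ have a common point. Let $B(c,r)$ be a largest ball in a cell $V$ that is a body. If $r\ge r_A$, the aspect ratio is bounded in terms of $A$. Assume that $r<r_A$.

The tight outer normals have a nontrivial nonnegative linear dependence. Scale those coming from other generators as in (4). Replace all normals of one level by the convex combination with which they occur in the dependence. This vector still has the form $\pm u_\ell+e$ with $\|e\|\le2\rho$.

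We obtain a nonnegatively dependent family $T$ consisting of facet normals and at most one vector per level. Each member $v$ satisfies
$$v\cdot(x-c)\le2r\qquad(x\in V). \tag{8}$$
Pass to a minimal nonnegatively dependent subfamily. Its coefficients are positive, and each of its proper subfamilies is linearly independent.

The family $T$ cannot consist of facet normals alone. Indeed, if $x$ is a common point of the tight facets, each of their normals has negative inner product with $o-x$. So the facet normals in $T$ are independent.

If $T$ had at most $d$ members, we could complete it with unused levels to an invertible matrix, by $(*)$. This would contradict its dependence. Thus $T$ has $d+1$ members, and the inequalities (8) define a simplex containing $V$. By $(*)$, every vertex of this simplex is within $4\sqrt d\,\Lambda r$ of $c$. Hence $\kappa(V)=O(q^{d-1})$. ∎

*Proof of Theorem VI.3.* Call the plane of the first two coordinates *horizontal*, and let $P$ be the orthogonal projection onto it. Put $n_{ij}=(g_j-g_i)/\|g_j-g_i\|$.

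We first find indices $i,j,l$ and $a\in[0,1]$ such that
$$an_{ij}+(1-a)n_{il}=h+z,\qquad h\text{ horizontal},\quad Pz=0,\quad\|h\|<\sin\tfrac\pi{2k}.$$
If some $Pn_{ij}$ vanishes, take $l=j$. Otherwise, apply Lemma II.3 to the normalized projections, and choose $a$ so that $a\|Pn_{ij}\|=(1-a)\|Pn_{il}\|$. This common value is at most $1/2$, which gives the bound on $\|h\|$.

Let $x_0$ be the center of a horizontal two-dimensional face of the cube on which $z\cdot x$ is minimal. Choose weights so that the boundaries between $i$ and each of $j,l$ pass through $x_0$. Withdraw the other agents, and then raise $w_i$ by a small $\tau>0$. The cell $V_i$ is a body, and it contains a horizontal segment of length $1/2$ starting at $x_0$.

Suppose $B(c,r)\subset V_i\subset B(c,R)$. Combining the two constraints gives
$$-r+O(\tau)\ge(h+z)\cdot(c-x_0)\ge-\|h\|R.$$
Since $R\ge1/4$, we obtain $r/R\le\|h\|+O(\tau)<\sin\frac\pi{2k}$ for small $\tau$.

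Steps 3 and 4 of the proof of Theorem VI.1 work in any dimension. They restore the other agents and supply the density. The strict inequality is preserved because $\kappa$ is continuous on bodies. ∎
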